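\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Hinf}{H^\infty}

\title{Linear Convergence of Adaptive Gradient Methods from Any Initial Step Size for Over-parameterized ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Du and Ward showed that the adaptive method AdaLoss trains a wide two-layer ReLU network to error $\varepsilon$ for any hyper-parameters. When the initial step size is too large, their iteration bound grows like $\varepsilon^{-1/2}$. We prove that the same algorithm needs only $O(\log(1/\varepsilon))$ iterations from every initial step size. The guarantee is for the last iterate, and it replaces the squared condition number in the earlier bound by the condition number. The required width also drops by a factor of at least $n^3$, up to logarithms, where $n$ is the sample size. Examples show that the cost of a slowly adapting step size, in time and in width, has optimal exponents. Finally, we obtain linear convergence for AdaGrad-Norm and for the squared-loss variant of AdaLoss at a width independent of $\varepsilon$.
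\end{abstract}

\section{Introduction}

Gradient descent on a wide neural network converges linearly when its step size lies below a data-dependent stability threshold. Adaptive methods \cite{duchi,mcmahan} are meant to work without knowledge of this threshold. They start from an arbitrary step size and shrink it in response to the observed gradients or losses.

Wu, Du and Ward \cite{wdw} gave a global guarantee of this kind for two-layer ReLU networks, using a method they call AdaLoss. Their rate is linear if the initial step size is already stable. Otherwise their bound on the time to reach error $\varepsilon$ has a term of order $\varepsilon^{-1/2}$, and it concerns only the best iterate. Wu, Xie, Du and Ward \cite{adaloss} later removed such a term for linear regression. In their network theorem, however, both the iteration count and the width grow like $1/\varepsilon$. The case for which adaptivity is designed is therefore unresolved:
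\begin{center}
\emph{Does an adaptive method converge linearly on a ReLU network if its first steps are too large?}
\end{center}
The two network theorems also need widths of order at least $n^6$ and $n^8$ for $n$ samples, plus terms that depend on the hyper-parameters. So we also ask:
\begin{center}
\emph{How much over-parameterization does this robustness require?}
\end{center}

\paragraph{Our Results}
Let $\lambda_0$ and $\Lambda$ be the extreme eigenvalues of the infinite-width Gram matrix, and let $\kappa=\Lambda/\lambda_0$. The network, initialization and data assumptions are those of \cite{wdw}.
\begin{itemize}
\item AdaLoss converges linearly for every choice of its hyper-parameters $b_0,\eta,\alpha$ (Theorem~\ref{thm:main}). The $\varepsilon^{-1/2}$ term of \cite{wdw} disappears, and its $\kappa^2$ term becomes $\kappa$.
\item The first term of the width drops from $n^6/\lambda_0^4$ to $n\Lambda/\lambda_0^4$, up to logarithms. This also improves the published bounds for gradient descent on arbitrary data (Theorem~\ref{thm:gd}).
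\item Our iteration bound grows like $\eta/\alpha$ and our width like $(\eta/\alpha)^4$. Neither exponent can be lowered (Proposition~\ref{prop:lower}).
\item AdaGrad-Norm and the squared-loss rule converge linearly at a width independent of $\varepsilon$ (Proposition~\ref{prop:variants}). This removes an obstacle described in \cite[Section 5]{wdw}.
\end{itemize}

\paragraph{Challenges and Our Techniques}
The step size shrinks only while the loss is large. It could therefore come to rest almost exactly at the stability threshold, where convergence is arbitrarily slow. For an exactly linear model, \cite{adaloss} observed that the residual along the top eigenvector cannot decrease above the threshold, so it keeps pushing the step size down. We start from this observation. In a network, changes of activation pattern mix the eigendirections and could erase that component. The unstable phase can be long, and the residual can grow by a large factor during it.

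We compare all errors with the growth factor of the top component. The motion that perturbs the Gram matrix also amplifies this component, and the total relative error turns out not to depend on the length of the phase. The component thus survives and carries the step size past the threshold by a definite margin (Lemma~\ref{lem:escape}). The mechanism resembles the catapult and self-stabilization effects \cite{catapult,damian}, with the step size moving in place of the curvature.

The smaller width comes from a perturbation bound for the Jacobian (Lemma~\ref{lem:jac}). We cover the pre-activations close to zero by a Gaussian bump and split the bump by frequency. Its low frequencies are uniformly small, and its high frequencies are almost uncorrelated across data points.

\subsection{Related Work}
\paragraph{Global Convergence of Neural Networks}
For gradient descent in the present model, Du et al.\ \cite{du} required width $n^6/\lambda_0^4$, ignoring logarithms and the failure probability. Song and Yang \cite{sy} reduced this to $n^4/\lambda_0^4$. The bound of Oymak and Soltanolkotabi \cite{os} is $n\Lambda^3/\lambda_0^4$ in our notation, and we use their averaged Jacobian and path-length argument. Razborov \cite{raz} obtained a better bound than theirs for random spherical data. Other small-width results change the setting: \cite{mosw} uses a coupled initialization and a different output scale, while \cite{nguyen,pc} also train the output layer.

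\paragraph{Adaptive Gradient Methods}
Ward, Wu and Bottou \cite{wwb} proved that AdaGrad-Norm reaches stationary points of smooth functions without tuning. Xie, Wu and Ward \cite{xww} treated smooth Polyak--\L{}ojasiewicz functions; for large initial steps their bound has a term polynomial in $1/\varepsilon$. Linear rates for AdaGrad and Adam on this class are studied in \cite{cb}. These results assume a Lipschitz gradient, which the loss of a ReLU network does not have.

\section{Problem Setup}
\paragraph{Notations}
We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The failure probability is $\delta\in(0,1)$, the target error is $\varepsilon\in(0,1/2]$, and $\ell=\log(en/\delta)$. Positive constants $c,C$ may change between lines and depend only on the bound on the labels. The symbol $\widetilde O$ hides powers of $\ell$ and $\log(2/\lambda_0)$.

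\paragraph{Problem Setup}
Given data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, the predictions and the loss are
\[
u_i(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x_i),\qquad L(W)=\frac12\norm{u(W)-y}^2,
\]
where $\sigma(x)=\max\{x,0\}$. The initial weights $w_r(0)\sim N(0,I)$ and the uniform signs $a_r$ are independent. Only $W$ is trained, with the convention $\sigma'(0)=1$. Let $K_{ij}=x_i^\top x_j$ and
\[
\Hinf_{ij}=K_{ij}\Pr_{w\sim N(0,I)}\big(w^\top x_i\ge0,\ w^\top x_j\ge0\big).
\]
\begin{asmp}\label{asmp}
For all $i$, $\norm{x_i}=1$ and $|y_i|=O(1)$. Moreover $\lambda_0=\lambda_{\min}(\Hinf)>0$.
\end{asmp}
Put $\Lambda=\norm\Hinf$ and $\kappa=\Lambda/\lambda_0$, and let $J(W)\in\mathbb R^{n\times md}$ be the Jacobian of $u$. The standard formula
\begin{equation}\label{eq:arcsin}
\Hinf_{ij}=\frac{K_{ij}}4+\frac{K_{ij}\arcsin K_{ij}}{2\pi}
\end{equation}
is a power series in $K_{ij}$ with nonnegative coefficients. Hence $\Hinf\succeq K/4$ and $\Hinf_{ii}=1/2$, which gives
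\begin{equation}\label{eq:basic}
\norm{J(W)}^2\le\norm K\le4\Lambda\quad\text{for all }W,\qquad \lambda_0\le\tfrac12\le\Lambda\le\tfrac n2 .
\end{equation}

Let $z_k=u(W(k))-y$ and $J_k=J(W(k))$. Every method in this paper has the form
\begin{equation}\label{eq:update}
W(k+1)=W(k)-J_k^\top z_k/\beta_{k+1},
\end{equation}
where $J_k^\top z_k=\nabla L(W(k))$ and $\beta_{k+1}>0$ is the inverse step size. Let $\bar J_k$ be the average of $J$ over the segment from $W(k)$ to $W(k+1)$. Integrating along that segment gives the exact recursion
\begin{equation}\label{eq:rec}
z_{k+1}=\Big(I-\frac{H+E_k}{\beta_{k+1}}\Big)z_k,\qquad H=J_0J_0^\top,\quad E_k=\bar J_kJ_k^\top-H .
\end{equation}
We measure motion by
\[
\tau_k=\norm{z_k}/\beta_{k+1},\qquad Z_k=\sum_{j<k}\tau_j .
\]

\section{Warm up: Improved Width for Gradient Descent}
We first treat step sizes that are stable from the start. They may depend on the trajectory in any way.

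\begin{thm}[Stable Step Sizes]\label{thm:gd}
Under Assumption~\ref{asmp}, let $m\ge C\ell^{10}n\Lambda/\lambda_0^4$. With probability at least $1-\delta$, every run of \eqref{eq:update} in which all $\beta_{k+1}\ge\Lambda$ satisfies
\[
\norm{z_{k+1}}\le\Big(1-\frac{\lambda_0}{4\beta_{k+1}}\Big)\norm{z_k}\qquad\text{for all }k\ge0 .
\]
\end{thm}

Up to logarithms, this saves a factor $\Lambda^2$ over \cite{os}. For uniform spherical data with $d\le n\le cd^2$, the width is $\widetilde O(n^2/d)$. In that regime \cite{os} needs $n^4/d^3$ for ReLU and obtains $n^2/d$ only for smooth activations. The bound $\max\{n,n^4/d^4\}$ of \cite{raz}, proved for such data with much smaller steps, remains better when $n<d^{3/2}$.

\paragraph{Proof Sketch of Theorem~\ref{thm:gd}}
While the Jacobian stays within $c\sqrt{\lambda_0}$ of $J_0$, the iterates travel a distance $D=\widetilde O(\sqrt{n/\lambda_0})$. We show that on the ball of radius $D$, for small $t$,
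\[
\norm{J(W)-J_0}^2=\widetilde O\big(t+\Lambda D^2/(mt^2)\big).
\]
Taking $t$ slightly below $\lambda_0$ closes the argument. The full proof is in Appendix~\ref{app:gd}.

\section{Linear Convergence of AdaLoss}
AdaLoss \cite{wdw} has hyper-parameters $b_0,\eta,\alpha>0$ and iterates
\[
b_{k+1}^2=b_k^2+\alpha^2\sqrt n\,\norm{z_k},\qquad W(k+1)=W(k)-\frac{\eta}{b_{k+1}}\nabla L(W(k)).
\]

\begin{thm}[Convergence Rate of AdaLoss]\label{thm:main}
Under Assumption~\ref{asmp}, let
\begin{equation}\label{eq:width}
m\ge C\ell^{10}\left(\frac{n\Lambda}{\lambda_0^4}+\frac1{\delta^2}+\frac{\eta^4}{\alpha^4}\Big(\kappa^4+\frac{n\Lambda}{\delta^2}\Big)\right).
\end{equation}
With probability at least $1-\delta$, for every $\varepsilon$ and every $k\ge T$ we have $\norm{z_k}^2\le\varepsilon$, where $T$ is as follows.
\begin{itemize}
\item If $b_0/\eta\ge\Lambda$, only the first term of \eqref{eq:width} is needed, and
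\[
T=\widetilde O\left(\Big(\frac{b_0}{\eta\lambda_0}+\frac{\alpha^2n}{\eta^2\lambda_0^2}\Big)\log\frac1\varepsilon\right).
\]
\item If $0<b_0/\eta<\Lambda$, then
\[
T=\widetilde O\left(\Big(\kappa+\frac{\alpha^2n}{\eta^2\lambda_0^2}+\Gamma\Big)\log\frac{1+\eta/\alpha}\varepsilon\right),\qquad
\Gamma=\frac\eta\alpha\cdot\frac{\Lambda^{3/4}}{n^{1/4}\sqrt\delta}.
\]
When $b_0/\eta\le\Lambda/4$, this also holds with $\Gamma=(n/\Lambda)^{1/4}/\sqrt\delta$.
\end{itemize}
\end{thm}

For comparison, \cite[Theorem 4.1]{wdw} requires
\[
m=\Omega\Big(\frac{n^6}{\lambda_0^4\delta^3}+\frac{\eta^4}{\alpha^4}\frac{n^4\kappa^4}{\delta^2}\Big),
\]
and for a large initial step it bounds the time until some iterate has error $\varepsilon$ by
\[
\widetilde O\left(\frac{(C\eta\Lambda)^2-b_0^2}{\alpha^2\sqrt{n\varepsilon}}+\Big(\kappa^2+\frac{\alpha^2n}{\eta^2\lambda_0^2\sqrt\delta}\Big)\log\frac1\varepsilon\right).
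\]
In our second case, $\kappa$ is the cost of tuned gradient descent. The middle term accounts for the initial residual shrinking the step size more than necessary. The term $\Gamma$ accounts for the step size settling near the threshold.

Since $\Lambda\ge1/2$, the choice $b_0\le\eta/8$ gives the last clause of the theorem for every data set. A small $\alpha$ then costs only a logarithm in time. For general $b_0$ the factor $\eta/\alpha$ is unavoidable, and so is the fourth power in the width.

\begin{prop}[Optimal Exponents of $\eta/\alpha$]\label{prop:lower}
Let $n=d=1$, $x_1=y_1=1$ and $\alpha=1$.
\begin{enumerate}
\item[(a)] Fix $\eta\ge24$, $b_0=\eta/4$ and $\varepsilon<1/8$. For all large $m$, with probability at least $1/2$, we have $|z_k|^2>\varepsilon$ for every $k\le\frac\eta{48}\log\frac1{8\varepsilon}$.
\item[(b)] Fix $b_0=1$ and $\theta\in(0,4)\setminus\{4-2^{1-j}:j=0,1,\dots\}$, and let $m=\lceil\eta^\theta\rceil$. With probability tending to one as $\eta\to\infty$, all neurons become inactive and the loss stays at $1/2$ forever.
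\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:prop}. We do not claim that the dependence on $n$, $\lambda_0$ or $\delta$ is optimal.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
With $\beta_k=b_k/\eta$ and $\gamma=\alpha^2\sqrt n/\eta^2$, AdaLoss is \eqref{eq:update} with
\begin{equation}\label{eq:ada}
\beta_{k+1}^2=\beta_k^2+\gamma\norm{z_k},\qquad\text{so that}\qquad \beta_{k+1}-\beta_k\le\gamma\tau_k\le2(\beta_{k+1}-\beta_k).
\end{equation}

\paragraph{Case (1): $b_0/\eta\ge\Lambda$}
Theorem~\ref{thm:gd} bounds $Z_\infty$, and hence $\beta_\infty=\lim\beta_k$. This step follows \cite{wdw}.

\paragraph{Case (2): $b_0/\eta<\Lambda$}
The stability threshold is $\beta_*=\norm H/2$. The random output signs give $z_0$ a component of size at least $c\delta\sqrt\Lambda$ along a top eigenvector of $H$, whatever the labels are. The width ensures $\norm{E_k}\le\rho\gamma Z_{k+1}$ for a small $\rho$. Lemma~\ref{lem:escape} then shows that $\beta_k$ soon exceeds $\beta_*+\mu$, for a margin $\mu$ independent of $\varepsilon$. Every later step is a contraction.

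It remains to bound $\beta_\infty$. Up to a small error, the residual created by the large steps is $H$ times a vector of norm $O(\Lambda/\gamma)$. Such a residual raises $\beta_\infty$ by only $O(\Lambda\log2\kappa)$, which replaces $\kappa^2$ by $\kappa$. The full proof is in Appendix~\ref{app:main}.

\subsubsection{Ingredients of Proof}
The main lemma is deterministic. It assumes only a lower bound on the growth of $\beta_k$, so it also covers the rules of Section~\ref{sec:variants}.

\begin{lem}[Escape from the Threshold]\label{lem:escape}
Consider \eqref{eq:rec} with $0<\beta_0\le\beta_1\le\cdots$ and $\beta_*=\norm H/2>0$. Let $v_1$ be a unit top eigenvector of $H$ and $p_k=|v_1^\top z_k|$. Suppose $p_0>0$ and put $\omega=p_0/\norm{z_0}$. Assume, for some $\gamma>0$ and $\rho\le10^{-5}\omega$, that
\begin{enumerate}
\item[(i)] $\norm{E_k}\le\rho\gamma Z_{k+1}$ for all $k$;
\item[(ii)] $\beta_{k+1}^2\ge\beta_k^2+\gamma\norm{z_k}$ whenever $p_k\ge p_0/400$ and $\gamma Z_k\le3\beta_*$.
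\end{enumerate}
Let $R=\norm{z_0}+9\beta_*^2/\gamma$. There is a number $\mu$ with $\min\{\beta_*/4,\sqrt{\gamma p_0}/40\}\le\mu\le\beta_*/4$ such that the first index $k_1\ge0$ with $\beta_{k_1+1}\ge\beta_*+\mu$ exists, and:
\begin{enumerate}
\item[(a)] $k_1\le(\beta_*/\mu)\big(3+\log(2R/p_0)\big)$ and $\norm{z_{k_1}}\le R$.
\item[(b)] $\gamma Z_{k_1}\le282\mu/\sqrt\omega$. If $\mu<\beta_*/4$, then also $\gamma\norm{z_{k_1}}\le4800\mu^2/\omega$.
\item[(c)] If \eqref{eq:ada} holds for all $k$, then $\mu\ge\sqrt\omega(\beta_*-\beta_0)/280$, and $\gamma Z_k\le282(\beta_k-\beta_*)/\sqrt\omega$ for all $k>k_1$.
\end{enumerate}
\end{lem}

\begin{proof}
Call step $j$ \emph{good} if $\beta_{j+1}^2\ge\beta_j^2+\gamma\norm{z_j}$. A good step satisfies
\begin{equation}\label{eq:good}
\gamma\tau_j\le2(\beta_{j+1}-\beta_j),\qquad(\gamma\tau_j)^2\le\gamma\norm{z_j}.
\end{equation}
In particular, $\gamma Z_k\le2\beta_k$ if all steps before $k$ are good. Let $q_j=2\beta_*/\beta_{j+1}-1$ and $P_k=\prod_{j<k}q_j$. By \eqref{eq:rec},
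\begin{equation}\label{eq:two}
p_{j+1}\ge q_jp_j-\norm{E_j}\tau_j,\qquad\norm{z_{j+1}}\le\max\{1,q_j\}\norm{z_j}+\norm{E_j}\tau_j .
\end{equation}

\emph{Step 1: the top component survives.} We claim that for $k=0$, and for every $k$ with $\beta_k\le\beta_*$,
\begin{equation}\label{eq:ind}
\norm{z_k}\le2P_k\norm{z_0},\qquad p_k\ge P_kp_0/2,\qquad\gamma Z_k^2\le24P_k\norm{z_0},\qquad\text{step $k$ is good}.
\end{equation}
This is clear for $k=0$. Let $k\ge1$ with $\beta_k\le\beta_*$, and assume it for all $j<k$. For these $j$ we have $q_j\ge\beta_*/\beta_{j+1}\ge1$ and $\tau_j\le2P_j\norm{z_0}/\beta_{j+1}$. Therefore
\[
(\beta_*-\beta_{j+1})\tau_j\le\norm{z_0}(P_{j+1}-P_j),\qquad\beta_*\tau_j\le2\norm{z_0}P_{j+1}.
\]
Summing the first inequality and using monotonicity of $\beta$ gives $(\beta_*-\beta_j)Z_j\le\norm{z_0}P_j$. With the second, $(\beta_*-\beta_j)Z_{j+1}\le3\norm{z_0}P_{j+1}$. By \eqref{eq:good}, $\beta_*-\beta_j\ge\gamma(Z_k-Z_j)/2$. Thus
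\[
\gamma(Z_k-Z_j)Z_{j+1}\le6\norm{z_0}P_{j+1}\qquad(j<k).
\]
Let $j_0<k$ be the last index with $Z_{j_0}\le Z_k/2$. For $j\le j_0$ we get $\gamma Z_kZ_{j+1}\le12\norm{z_0}P_{j+1}$. For $j_0<j<k$ we use $P_{j+1}\ge P_{j_0+1}$ and $Z_{j+1}\le2Z_{j_0+1}$. In both cases
\[
\gamma Z_kZ_{j+1}\le24\norm{z_0}P_{j+1}.
\]
The case $j=k-1$ is the third claim. Moreover, by (i),
\[
\sum_{j<k}\frac{\norm{E_j}\tau_j}{P_{j+1}}\le24\rho\norm{z_0}\sum_{j<k}\frac{\tau_j}{Z_k}=24\rho\norm{z_0}\le\frac{p_0}2 .
\]
Dividing \eqref{eq:two} by $P_{j+1}$ and summing proves the first two claims. Since $p_k\ge p_0/2$ and $\gamma Z_k\le2\beta_*$, step $k$ is good by (ii).

Each of these steps raises $\beta^2$ by at least $\gamma p_0/2$, so there are finitely many. Let $k_0$ be the last index with $\beta_{k_0}\le\beta_*$, or $k_0=0$ if $\beta_0>\beta_*$. Define
\[
P=P_{k_0}\ge1,\qquad Q=\gamma p_0P,\qquad\mu=\min\{\beta_*/4,\sqrt Q/40\},\qquad N=\lceil\beta_*/\mu\rceil .
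\]
Note that $N\le\frac54\beta_*/\mu$ and $N-1\ge\frac34\beta_*/\mu$.

\emph{Step 2: the overshoot.} By \eqref{eq:good} and \eqref{eq:ind},
\begin{equation}\label{eq:cross}
\gamma Z_{k_0+1}\le\sqrt{24Q/\omega}+\sqrt{2Q/\omega}\le7\sqrt{Q/\omega}.
\end{equation}
Suppose $k>k_0$ and all steps before $k$ are good. Then \eqref{eq:good}, \eqref{eq:cross} and $\beta_{k_0+1}>\beta_*$ give
\begin{equation}\label{eq:Z}
\gamma Z_k\le\min\{7\sqrt{Q/\omega},\,2\beta_*\}+2(\beta_k-\beta_*)\le280\mu/\sqrt\omega+2(\beta_k-\beta_*).
\end{equation}
We show by induction that each $k\in(k_0,k_0+N]$ with $\beta_k<\beta_*+\mu$ satisfies
\begin{equation}\label{eq:window}
p_k\ge p_0P/400,\qquad\norm{z_k}\le3P\norm{z_0},\qquad\text{step $k$ is good}.
\end{equation}
The earlier steps are good, so $\gamma Z_k\le282\mu/\sqrt\omega$ by \eqref{eq:Z}. Hence
\[
\sum_{j=k_0}^{k-1}\norm{E_j}\tau_j\le\rho\gamma Z_k^2\le50\frac\rho\omega\,p_0P\le\frac{p_0P}{2000}.
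\]
For these $j$ we have $1\ge q_j\ge1-2\mu/\beta_*\ge e^{-4\mu/\beta_*}$. So \eqref{eq:two} gives the bound on $\norm{z_k}$, and
\[
p_k\ge\big(e^{-5}/2-1/2000\big)p_0P\ge p_0P/400 .
\]
Also $\gamma Z_k\le2\beta_k\le3\beta_*$, so step $k$ is good. This proves \eqref{eq:window}.

If $\beta_{k_0+N}<\beta_*+\mu$, then \eqref{eq:window} would imply
\[
\beta_{k_0+N}^2-\beta_*^2\ge(N-1)Q/400\ge3\mu\beta_*>(\beta_*+\mu)^2-\beta_*^2,
\]
a contradiction. Thus $k_0\le k_1<k_0+N$. Part (b) follows from \eqref{eq:ind} and $\gamma Z_{k_0}\le2\beta_*$ when $k_1=k_0$, and from \eqref{eq:Z} and \eqref{eq:window} otherwise. Under \eqref{eq:ada} all steps are good and $\gamma Z_{k_0+1}\ge\beta_*-\beta_0$. Part (c) then follows from \eqref{eq:cross} and \eqref{eq:Z}.

\emph{Step 3: counting iterations.} For $k\le k_1$ we have $\gamma Z_k\le3\beta_*$, so $\norm{H+E_j}\le3\beta_*$ for $j<k$. Hence $\norm{z_k}\le\norm{z_0}+3\beta_*Z_k\le R$. In particular $P\le2R/p_0$.

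Suppose $k_0\ge N$ and $\beta_{k_0-N}>\beta_*-\mu$. For $k_0-N\le j<k_0$ we then have $q_j\le1+3\mu/\beta_*$. So $P_j\ge e^{-4}P$ and $p_j\ge p_0P/400$. These $N$ good steps raise $\beta^2$ by at least $NQ/400\ge4\mu\beta_*$. This is impossible, since $\beta_*^2-(\beta_*-\mu)^2\le2\mu\beta_*$.

Consequently every $j<k_0-N$ has $q_j\ge1+2\mu/\beta_*\ge e^{\mu/\beta_*}$. This gives $k_0\le N+(\beta_*/\mu)\log P$, and (a) follows.
\end{proof}

\section{Discussion on Variants of AdaGrad}\label{sec:variants}
AdaLoss accumulates the norm of the residual, whereas AdaGrad accumulates squares. Wu, Du and Ward made this choice because their analysis of the squared rule needed a width depending on $\varepsilon$. The same dependence appears in \cite{adaloss}.

\paragraph{Is the unsquared norm needed?}
It is not. Consider the following two rules, each with a scale parameter $g$:
\begin{align}
b_{k+1}^2&=b_k^2+\alpha^2\sqrt n\,\norm{z_k}^2,&g&=\alpha^2\sqrt n/\eta^2,\label{eq:sq}\\
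b_{k+1}^2&=b_k^2+\norm{\nabla L(W(k))}_F^2,&g&=\lambda_0/(2\eta^2).\label{eq:norm}
\end{align}
The second is AdaGrad-Norm. Until the threshold has been passed, the top component keeps $\norm{z_k}$ away from zero. During that time both rules grow at least as fast as some instance of AdaLoss.

\begin{prop}\label{prop:variants}
Under Assumption~\ref{asmp}, run \eqref{eq:update} with $\beta_k=b_k/\eta$ and either \eqref{eq:sq} or \eqref{eq:norm}, from any $b_0>0$. Let
\[
m\ge C\ell^{10}\Big(\frac{n^3\Lambda}{\lambda_0^4\delta^2}+\frac{n^2\kappa^4}{g^2\delta^4}\Big).
\]
With probability at least $1-\delta$, we have $\norm{z_k}^2\le\varepsilon$ for all $\varepsilon$ and all $k\ge M\log(1/\varepsilon)$. Here $M$ is bounded by a fixed polynomial in $n,\ 1/\lambda_0,\ 1/\delta,\ g,\ 1/g$ and $b_0/\eta$.
\end{prop}
The proof is in Appendix~\ref{app:prop}. Our arguments use full gradients and one step size for all weights. They do not cover stochastic or coordinate-wise methods.

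\appendix

\section{Proof for Theorem~\ref{thm:gd}}\label{app:gd}
Throughout the appendices, Assumption~\ref{asmp} holds and $g_{ir}=w_r(0)^\top x_i$. Lemmas~\ref{lem:init}--\ref{lem:drift} are proved independently in Appendix~\ref{app:tech}.

\subsection{The perturbation of the Jacobian}
\begin{lem}\label{lem:jac}
Let $\phi=6\sqrt\ell/\lambda_0$, $0<t\le1/\phi$ and $m\ge Cn\Lambda\ell/t$. With probability at least $1-\delta/2$, the conclusions of Lemma~\ref{lem:init} hold and, for all $W$,
\[
\norm{J(W)-J_0}^2\le C\ell^3\Big(t+\frac q{t^2}\Big),\qquad q=\frac{\Lambda\norm{W-W(0)}_F^2}m .
\]
\end{lem}

\begin{proof}
\emph{Step 1: a frequency split.} For $0<s\le t$, write
\[
e^{-x^2/(2s^2)}=\frac s{\sqrt{2\pi}}\int e^{-s^2\xi^2/2}e^{\mathrm i\xi x}\,d\xi ,
\]
and let $h_s(x)$ be the contribution of $|\xi|>\phi$. It is real and $|h_s|\le1$. The remaining frequencies contribute at most $s\phi$ in absolute value. Thus
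\begin{equation}\label{eq:major}
\ind\{|x|\le s\}\le2s\phi+2h_s(x)\qquad\text{for all }x\in\mathbb R .
\end{equation}
Let $M_s$ be the $n\times n$ matrix with entries $\frac1m\sum_rh_s(g_{ir})h_s(g_{jr})$. We claim that $\norm{\E M_s}\le3s$. By Plancherel, each diagonal entry of $\E M_s$ is at most $(2\pi)^{-1/2}\int e^{-x^2/s^2}dx\le s$. By Cauchy--Schwarz, every entry is at most $s$ in absolute value.

Let $\theta_{ij}$ be the angle between $x_i$ and $x_j$, $i\ne j$. Testing $\Hinf$ on the difference of two basis vectors gives
\[
\lambda_0\le\frac12-\Hinf_{ij}=\frac{1-\cos\theta_{ij}}2+\frac{\theta_{ij}\cos\theta_{ij}}{2\pi}\le\theta_{ij}.
\]
So for each $i$, at most one $j$ has $\theta_{ij}>\pi-\lambda_0/2$. Every other $j\ne i$ has $\sin\theta_{ij}\ge\lambda_0/4\ge s$. For such $j$, write $\theta=\theta_{ij}$ and use $\norm{\xi x_i+\zeta x_j}^2=(\zeta+\xi\cos\theta)^2+\xi^2\sin^2\theta$:
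\[
|\E(M_s)_{ij}|\le\frac{s^2}{2\pi}\int_{|\xi|>\phi}\int_{\mathbb R}e^{-\norm{\xi x_i+\zeta x_j}^2/2}\,d\zeta\,d\xi\le\frac{s^2}{\sin\theta}e^{-\phi^2\sin^2\theta/2}\le\frac sn .
\]
All absolute row sums are therefore at most $3s$, proving the claim.

Let $j_*=\lceil\log_2(2\Lambda)\rceil=O(\ell)$, and consider the scales $s=t2^{-j}$, $0\le j<j_*$. They are at least $t/(2\Lambda)$. The summands of $M_s$ have norm at most $n$. By \eqref{eq:chernoff}, with probability at least $1-\delta/4$ we have $\norm{M_s}\le6s$ at every scale. We work on this event and that of Lemma~\ref{lem:init}. The rest is deterministic.

\emph{Step 2: the extreme scales.} Let $d_r=w_r-w_r(0)$. For $v\in\mathbb R^n$,
\[
\norm{(J(W)-J_0)^\top v}^2=\frac1m\sum_r\Big\|\sum_iv_i\Delta_{ir}x_i\Big\|^2 ,
\]
where $\Delta_{ir}\in\{0,\pm1\}$ is the change of activation. It vanishes unless $|g_{ir}|\le|d_r^\top x_i|$. Split $J(W)-J_0$ into $j_*+2$ matrices, according to whether $|g_{ir}|$ lies in $[0,t2^{-j_*}]$, in $(t,\infty)$, or in $(s/2,s]$ for one of the scales.

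Let $\norm v=1$. By \eqref{eq:basic} and Lemma~\ref{lem:init}(c), the first matrix contributes at most
\[
\frac{4\Lambda}m\sum_{r,i}v_i^2\,\ind\{|g_{ir}|\le t/(2\Lambda)\}\le Ct .
\]
By Cauchy--Schwarz, the second contributes at most $\frac1m\sum_r\#\{i:|d_r^\top x_i|>t\}\le4q/t^2$.

\emph{Step 3: one intermediate scale.} Let $G$ be the matrix for the scale $s$. First let $v$ be supported on a set $S$ of size $N$, with $\norm v_\infty\le1$. Define
\[
F_r=\{i\in S:s/2<|g_{ir}|\le s,\ \Delta_{ir}\ne0\},\qquad f_r=|F_r|,\qquad\chi_r=\Big\|\sum_{i\in F_r}x_ix_i^\top\Big\|\le f_r .
\]
Then $\norm{G^\top v}^2\le\frac1m\sum_rf_r\chi_r$. Put
\[
A_r=\Big|\sum_{i\in S}h_s(g_{ir})\Big|,\qquad B_r=\Big\|\sum_{i\in S}h_s(g_{ir})x_ix_i^\top\Big\|_F .
\]
By \eqref{eq:major}, $f_r\le2Ns\phi+2A_r$ and $\chi_r\le8\Lambda s\phi+2B_r$. The averages over $r$ of $A_r^2$ and $B_r^2$ are $1_S^\top M_s1_S$ and $1_S^\top(M_s\circ K\circ K)1_S$. Both are at most $6sN$, because entrywise multiplication by a correlation matrix does not increase the operator norm.

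If $f_r\le4A_r$, then $f_r\chi_r\le16A_r^2$. Otherwise $0<f_r\le4Ns\phi$. Every $i\in F_r$ has $|d_r^\top x_i|>s/2$, so in this case also $s\le2\norm{d_r}$ and $f_r\le16\Lambda\norm{d_r}^2/s^2$. Using the geometric mean of the two bounds on $f_r$ in the second term, we get
\[
f_r\chi_r\le8\Lambda s\phi f_r+2B_rf_r\le128N\Lambda\phi^2\norm{d_r}^2+16B_r\norm{d_r}\sqrt{N\Lambda\phi/s}.
\]
Averaging over $r$, and using Cauchy--Schwarz and $\phi\le1/t$, gives
\[
\norm{G^\top v}^2\le CN\big(s+\phi^2q+\sqrt{\phi q}\big)\le CN(t+q/t^2).
\]

For a general unit vector we use the usual dyadic splitting (as in \cite{bl}). Put the coordinates with $|v_i|\le n^{-1/2}$ in one piece. Split the others into $O(\ell)$ pieces, within each of which $|v_i|$ varies by a factor of at most two. The pieces $v^{(j)}$ and their support sizes $N_j$ satisfy $\sum_jN_j\norm{v^{(j)}}_\infty^2\le5$. Hence $\norm G^2\le C\ell(t+q/t^2)$. The triangle inequality over the $O(\ell)$ matrices finishes the proof.
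\end{proof}

Take $t=c\lambda_0/\ell^3$ with $c$ small. If $D^2\ge n$ and $m\ge C\ell^9\Lambda D^2/\lambda_0^3$, the lemma applies and yields
\begin{equation}\label{eq:ball}
\norm{J(W)-J_0}\le\sqrt{\lambda_0}/100\qquad\text{whenever }\norm{W-W(0)}_F\le D .
\end{equation}

\subsection{The contraction of the residual}
The next lemma adapts the argument of \cite{os} to varying step sizes.

\begin{lem}\label{lem:small}
Assume Lemma~\ref{lem:init}(a) and \eqref{eq:ball}. Suppose that $\beta_{k+1}\ge\Lambda$ for all $k\ge k_2$, and that $\norm{W(k_2)-W(0)}_F+5\norm{z_{k_2}}/\sqrt{\lambda_0}\le D$. Then
\[
\Big\|I-\frac{H+E_k}{\beta_{k+1}}\Big\|\le1-\frac{\lambda_0}{4\beta_{k+1}}\qquad\text{for all }k\ge k_2 .
\]
\end{lem}

\begin{proof}
We maintain the invariant $\norm{W(k)-W(k_2)}_F\le3(\norm{z_{k_2}}-\norm{z_k})/\sqrt{\lambda_0}$. Assume it at $k$. By \eqref{eq:basic}, the next step has length at most $2\norm{z_k}/\sqrt\Lambda\le2\norm{z_{k_2}}/\sqrt{\lambda_0}$. The whole step therefore lies in the ball of \eqref{eq:ball}. It follows that $\norm{\bar J_k}^2\le1.13\Lambda$ and $\norm{\bar J_k-J_k}\le0.02\sqrt{\lambda_0}$. For a unit vector $v$ we also have $\norm{J_k^\top v}\ge0.93\sqrt{\lambda_0}$, and hence $v^\top\bar J_kJ_k^\top v\ge0.97\norm{J_k^\top v}^2$.

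Let $v'=v-\bar J_kJ_k^\top v/\beta_{k+1}$. Expanding the square gives $\norm{v'}^2\le1-0.8\norm{J_k^\top v}^2/\beta_{k+1}$, so
\[
\norm{v'}\le1-\frac{\sqrt{\lambda_0}}3\,\frac{\norm{J_k^\top v}}{\beta_{k+1}}\le1-\frac{\lambda_0}{4\beta_{k+1}}.
\]
This is the claim at $k$. The first inequality, applied in the direction of $z_k$, gives the invariant at $k+1$.
\end{proof}

Theorem~\ref{thm:gd} follows from \eqref{eq:ball} and Lemma~\ref{lem:small} with $k_2=0$ and $D=C\sqrt{n\ell/\lambda_0}$. This radius suffices by Lemma~\ref{lem:init}(b). \qed

\section{Proof for Theorem~\ref{thm:main}}\label{app:main}
We use the form \eqref{eq:ada} and work on the event of Lemma~\ref{lem:jac}, with $t$ as above. Part II also uses Lemma~\ref{lem:anti}. The total failure probability is at most $3\delta/4$.

\subsection{Part I: $\beta_1\ge\Lambda$}
The conclusion of Theorem~\ref{thm:gd} reads $\norm{z_{k+1}}\le\norm{z_k}-\lambda_0\tau_k/4$. Hence $Z_\infty\le4\norm{z_0}/\lambda_0$ and $\beta_\infty\le\beta_0+4\gamma\norm{z_0}/\lambda_0$. Also $\norm{z_k}\le e^{-k\lambda_0/(4\beta_\infty)}\norm{z_0}$. Since $\norm{z_0}\le C\sqrt{n\ell}$, this proves the first case of the theorem. It also proves the second case when $\beta_0<\Lambda\le\beta_1$, because then $\beta_0/\lambda_0\le\kappa$.

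\subsection{Part II: $\beta_1<\Lambda$}
\paragraph{Passing the threshold.}
Lemmas~\ref{lem:init} and~\ref{lem:anti} give
\begin{equation}\label{eq:omega}
0.45\Lambda\le\beta_*\le0.55\Lambda,\qquad p_0\ge c\delta\sqrt\Lambda,\qquad\omega\ge c\delta\sqrt{\Lambda/(n\ell)} .
\end{equation}
By Lemma~\ref{lem:drift}, $\norm{E_k}\le\rho\gamma Z_{k+1}$ with $\rho=C\Lambda\eta^2/(\alpha^2\sqrt m)$. Note that $\lambda_0\log(2\kappa)\le C\ell$. So for any prescribed constant $c'>0$, a large constant in \eqref{eq:width} ensures
\begin{equation}\label{eq:rho}
\rho\le10^{-5}\omega,\qquad\rho\kappa\log(2\kappa)\le c' .
\end{equation}
Thus Lemma~\ref{lem:escape} applies. Its margin satisfies
\[
\Lambda/\mu\le C\big(1+\Lambda/\sqrt{\gamma p_0}\big)\le C(1+\Gamma)
\]
with the first value of $\Gamma$. If $\beta_0\le\Lambda/4$, part (c) gives $\Lambda/\mu\le C/\sqrt\omega$, which is $\widetilde O(\Gamma)$ with the second value.

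\paragraph{Contraction while $\beta_{k+1}\le\Lambda$.}
For $k\ge k_1$, the spectrum of $H$ gives
\begin{equation}\label{eq:spec}
\norm{I-H/\beta_{k+1}}\le1-2\nu_k/\beta_{k+1},\qquad\nu_k=\min\{0.45\lambda_0,\ \beta_{k+1}-\beta_*\}.
\end{equation}
By Lemma~\ref{lem:escape}(c), $\norm{E_k}\le\beta_{k+1}-\beta_*$. If $\beta_{k+1}\le\Lambda$, then also $\norm{E_k}\le2\rho\Lambda\le0.45\lambda_0$. So $\norm{E_k}\le\nu_k$, and
\begin{equation}\label{eq:mid}
\norm{z_{k+1}}\le\big(1-\min\{0.45\lambda_0,\mu\}/\Lambda\big)\norm{z_k}.
\end{equation}

\paragraph{Contraction once $\beta_{k+1}>\Lambda$.}
If $\beta_\infty\le\Lambda$, this paragraph and the next are not needed. Otherwise let $k_2$ be the last index with $\beta_{k_2}\le\Lambda$. Put $Z=Z_{k_2}$, so that $Z\le2\Lambda/\gamma$. By \eqref{eq:basic},
\[
\norm{W(k_2)-W(0)}_F\le2\sqrt\Lambda\,Z,\qquad\norm{z_{k_2}}\le\norm{z_0}+4\Lambda Z .
\]
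So $D=C(\sqrt{n\ell}+\Lambda^2/\gamma)/\sqrt{\lambda_0}$ is large enough for Lemma~\ref{lem:small}. Since $\Lambda\le n$,
\[
\frac{\Lambda D^2}{\lambda_0^3}\le C\Big(\frac{\ell n\Lambda}{\lambda_0^4}+\frac{\eta^4}{\alpha^4}\kappa^4\Big).
\]
Hence \eqref{eq:width} implies \eqref{eq:ball}, and the conclusion of Lemma~\ref{lem:small} holds for $k\ge k_2$.

\paragraph{The limiting step size.}
Summing \eqref{eq:rec} gives
\[
z_{k_2}=z_0-H\bar z-\sum_{j<k_2}\frac{E_jz_j}{\beta_{j+1}},\qquad\bar z=\sum_{j<k_2}\frac{z_j}{\beta_{j+1}} .
\]
Here $\norm{\bar z}\le Z$, and the sum of errors has norm at most $\rho\gamma Z^2\le\lambda_0Z$. Define $s_{k_2}=H\bar z$ and $s_{k+1}=(I-H/\beta_{k+1})s_k$, and let $t_k=\sum_{j=k_2}^{k-1}1/\beta_{j+1}$. Since $|1-x|\le e^{-x}$ on $[0,1.1]$,
\[
\norm{s_k}\le Z\psi(t_k),\qquad\psi(t)=\max_{0.9\lambda_0\le x\le1.1\Lambda}xe^{-xt}.
\]
Also $\psi(t_k)\le e^{1.1}\psi(t)$ for $t\in[t_k,t_{k+1}]$. The function $\psi$ is at most $\min\{1.1\Lambda,1/t\}$, and it equals $0.9\lambda_0e^{-0.9\lambda_0t}$ for $t\ge1/(0.9\lambda_0)$. Therefore
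\[
Y:=\sum_{k\ge k_2}\frac{\norm{s_k}}{\beta_{k+1}}\le CZ\int_0^\infty\psi(t)\,dt\le CZ\log(2\kappa).
\]
This is a path-length bound for a quadratic, of the kind studied in \cite{gbr}.

The remainder $z_k'=z_k+s_k$ satisfies $\norm{z'_{k_2}}\le\norm{z_0}+\lambda_0Z$ and
\[
z'_{k+1}=\Big(I-\frac{H+E_k}{\beta_{k+1}}\Big)z'_k+\frac{E_ks_k}{\beta_{k+1}} .
\]
Take norms, apply Lemma~\ref{lem:small} and sum. For every $k\ge k_2$ this gives
\[
\frac{\lambda_0}4\sum_{j=k_2}^{k-1}\frac{\norm{z'_j}}{\beta_{j+1}}\le\norm{z_0}+\lambda_0Z+\rho\gamma Z_kY .
\]
Hence $Z_k\le5Z+Y+4\norm{z_0}/\lambda_0+(4\rho\gamma Y/\lambda_0)Z_k$. The last coefficient is at most $C\rho\kappa\log(2\kappa)\le1/2$, by \eqref{eq:rho}. We conclude that
\[
\beta_\infty\le\beta_0+\gamma Z_\infty\le C\big(\Lambda\log(2\kappa)+\gamma\norm{z_0}/\lambda_0\big).
\]

\paragraph{Conclusion.}
By \eqref{eq:mid} and Lemma~\ref{lem:small}, every step from $k_1$ on multiplies $\norm{z_k}$ by at most $1-1/M$, where
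\[
M=C\Big(\frac\Lambda\mu+\kappa\log(2\kappa)+\frac{\gamma\norm{z_0}}{\lambda_0^2}\Big)=\widetilde O\Big(\Gamma+\kappa+\frac{\alpha^2n}{\eta^2\lambda_0^2}\Big).
\]
By Lemma~\ref{lem:escape}(a), $k_1\le M(3+\log(2R/p_0))$ and $\norm{z_{k_1}}\le R$. Both $\log(2R/p_0)$ and $\log R$ are at most $C(\ell+\log(1+\eta/\alpha))$. The stated bound on $T$ follows. \qed

\section{Proof of Propositions}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $\gamma=\eta^{-2}$. Step $k$ adds $-a_r\operatorname{sign}(z_k)\tau_k/\sqrt m$ to each nonnegative weight, and negative weights never move. So $z_{k+1}=z_k-\operatorname{sign}(z_k)h_k\tau_k$, where $h_k=\bar J_kJ_k^\top\le1$. The number $h_k$ is at least the fraction of neurons that are active and move up. As $m\to\infty$, $z_0$ converges in law to $N(-1,1/2)$.

(a) The event $1/2\le|z_0|\le2$ has limiting probability above $0.6$. On it, each weight moves by $O(m^{-1/2})$ in any fixed number of steps, so $h_k\to1/2$ in probability. By continuity, it suffices to show $|z_k|^2\ge2\varepsilon$ in the stated range for the recursion with $h_k=1/2$.

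Let $s_k=\beta_k-1/4$. We show by induction that $s_k^2+\gamma|z_k|\le2\gamma$, which is true for $k=0$. Given this at $k$, we have $\beta_{k+1}\le\beta_k+\sqrt{\gamma|z_k|}\le1/2$. Thus $|z_{k+1}|=(1-2s_{k+1}/\beta_{k+1})|z_k|$. By \eqref{eq:ada},
\[
\gamma(|z_k|-|z_{k+1}|)=2s_{k+1}\gamma\tau_k\ge2s_{k+1}(s_{k+1}-s_k)\ge s_{k+1}^2-s_k^2 ,
\]
which completes the induction. So $s_k\le\sqrt2/\eta$, and $|z_k|\ge\frac12(1-12/\eta)^k\ge\frac12e^{-24k/\eta}$. This gives the required bound.

(b) Fix a large $A$ and restrict to $1/A\le|z_0|\le A$. Implied constants may depend on $A$ and $\theta$. With probability tending to one, $\max_r|w_r(0)|\le\log m$, and for each output sign at least $m/5$ neurons have that sign and $w_r(0)\ge0.1$.

Let $j\ge0$ be the first index with $2-2^{-j}>\theta/2$. We claim that for large $\eta$ and $k\le j+1$,
\[
b_{k+1}^2\asymp|z_k|\asymp\eta^{2-2^{1-k}},\qquad\tau_k=\eta|z_k|/b_{k+1}\asymp\eta^{2-2^{-k}} .
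\]
This holds for $k=0$. Assume it up to some $k\le j$. By the choice of $\theta$, all earlier steps moved each weight by $o(1)$, so $h_k\ge1/5$. Since $\tau_k\gg|z_k|$, the residual changes sign and $|z_{k+1}|\asymp\tau_k$. This proves the claim at $k+1$.

Step $j$ moves the active weights by a positive power of $\eta$, so it deactivates all neurons of one output sign. Step $j+1$ is longer by a positive power of $\eta$ and has the opposite direction. It deactivates the rest, and the output and gradient vanish from then on. Letting $A\to\infty$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
We work on the events used in Appendix~\ref{app:main}. By \eqref{eq:basic}, both rules satisfy $\beta_{k+1}^2-\beta_k^2\le8\kappa g\norm{z_k}^2$, and so
\begin{equation}\label{eq:up}
\beta_{k+1}-\beta_k\le8\kappa g\norm{z_k}\tau_k .
\end{equation}
If $\beta_1\ge\Lambda$, Theorem~\ref{thm:gd} gives $\beta_\infty\le\beta_0+32\kappa g\norm{z_0}^2/\lambda_0$, and we finish as in Part I.

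Otherwise let $\gamma=\min\{\Lambda^2/\norm{z_0},\,gp_0/400\}$. By \eqref{eq:omega},
\[
\gamma^{-2}\le C\Big(\frac{n\ell}{\Lambda^4}+\frac1{g^2\delta^2\Lambda}\Big).
\]
Lemma~\ref{lem:drift} gives hypothesis (i) of Lemma~\ref{lem:escape} with $\rho=C\Lambda\sqrt{n/m}/\gamma$. The width makes $\rho\le c'\omega/\kappa^2$ for any prescribed constant $c'$. If $\gamma Z_k\le3\beta_*$, Lemma~\ref{lem:drift} also gives $\norm{J_kJ_k^\top-H}\le3\rho\beta_*\le0.4\lambda_0$. Then $J_kJ_k^\top\succeq\frac{\lambda_0}2I$, and both rules raise $\beta^2$ by at least $g\norm{z_k}^2$. This is at least $\gamma\norm{z_k}$ when $p_k\ge p_0/400$, so (ii) holds.

Our choice of $\gamma$ gives $\gamma R\le C\Lambda^2$. By Lemma~\ref{lem:escape}(a) and (b), $\gamma\norm{z_{k_1}}\le C\mu^2/\omega$, whether or not $\mu=\beta_*/4$. Let $\nu=\min\{0.45\lambda_0,\mu\}$, so that $\mu\le\kappa\nu$. We claim that
\[
\norm{z_{k+1}}\le\norm{z_k}-\nu\tau_k\qquad\text{for all }k\ge k_1 .
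\]
Suppose this holds for the steps $k_1,\dots,k-1$. Since $\beta_{k+1}\ge\nu$,
\[
Z_{k+1}-Z_{k_1}\le\frac{\norm{z_{k_1}}-\norm{z_k}}\nu+\frac{\norm{z_k}}{\beta_{k+1}}\le\frac{\norm{z_{k_1}}}\nu .
\]
Therefore $\norm{E_k}\le C\rho\big(\mu/\sqrt\omega+\mu^2/(\omega\nu)\big)\le C\rho\kappa^2\nu/\omega\le\nu$. Now \eqref{eq:spec} gives the claim at $k$.

By \eqref{eq:up}, $\beta_\infty\le\Lambda+8\kappa gR^2/\nu$, and $\norm{z_k}\le Re^{-(k-k_1)\nu/\beta_\infty}$ for $k\ge k_1$. Finally, $R\le C\Lambda^2/\gamma$ and $\nu\ge c\min\{\lambda_0,\sqrt{\gamma p_0}\}$. With Lemma~\ref{lem:escape}(a), these bound $k_1$, $R$ and $\beta_\infty/\nu$ by polynomials in the stated quantities.
\end{proof}

\section{Technical Lemmas}\label{app:tech}
We use the matrix Chernoff inequality \cite{tropp}. Let $\bar Y$ be the average of $m$ i.i.d.\ positive semidefinite $n\times n$ matrices of norm at most $B$, with $aI\preceq\E\bar Y\preceq bI$. For $0<\vartheta\le1$,
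\begin{equation}\label{eq:chernoff}
\Pr\big(\norm{\bar Y}>(1+\vartheta)b\big)\le ne^{-\vartheta^2mb/(3B)},\qquad
\Pr\big(\lambda_{\min}(\bar Y)<(1-\vartheta)a\big)\le ne^{-\vartheta^2ma/(2B)} .
\end{equation}

\begin{lem}[Initialization]\label{lem:init}
If $m\ge C\kappa\ell$, then with probability at least $1-\delta/4$:
\begin{enumerate}
\item[(a)] $0.9\Hinf\preceq H\preceq1.1\Hinf$;
\item[(b)] $\norm{z_0}\le C\sqrt{n\ell}$;
\item[(c)] $\#\{r:|g_{ir}|\le s\}\le Cms$ for all $i$ and all $s\ge\ell/m$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), apply \eqref{eq:chernoff} to $(\Hinf)^{-1/2}H(\Hinf)^{-1/2}$ with $B=4\kappa$. For (b), note that $\E e^{ta_r\sigma(g_{ir})}\le e^{t^2/2}$. So each initial prediction is $1$-subgaussian, and a union bound applies. For (c), the count is binomial with mean at most $ms$. For $C\ge6$ it exceeds $Cms$ with probability at most $2^{-Cms}$. Sum over $i$ and over $s=2^j\ell/m$, $j\ge0$, and round other values of $s$ up.
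\end{proof}

\begin{lem}[The Top Component at Initialization]\label{lem:anti}
Let $m\ge C(n\ell+\delta^{-2})$, and let $v_1$ be a unit top eigenvector of $H$, chosen as a function of $W(0)$. The probability that Lemma~\ref{lem:init}(a) holds and $|v_1^\top z_0|<c\delta\sqrt\Lambda$ is at most $\delta/4$.
\end{lem}
\begin{proof}
Let $V$ be the set of unit vectors with $v^\top\Hinf v\ge0.8\Lambda$. Lemma~\ref{lem:init}(a) implies $v_1\in V$. For fixed $v\in V$, let $F_v(w)=\sum_iv_i\sigma(w^\top x_i)$ with $w\sim N(0,I)$.

In \eqref{eq:arcsin}, the coefficients of degree above two sum to $\frac14-\frac1{2\pi}$. Every entrywise power of $K$ has norm at most $4\Lambda$, so these terms together have norm at most $0.37\Lambda$. The normalized Hermite coefficients of $\sigma$ in degrees one and two are $1/2$ and $1/(2\sqrt\pi)$. Projecting $F_v$ onto these degrees gives
\[
\E F_v^2\ge v^\top\Big(\frac K4+\frac{K\circ K}{4\pi}\Big)v\ge\frac{0.8-0.37}2\Lambda\ge\frac\Lambda5 .
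\]
Since $F_v$ is $2\sqrt\Lambda$-Lipschitz, Gaussian concentration gives $\E F_v^4\le C((\E F_v)^4+\Lambda^2)\le C(\E F_v^2)^2$. By the Paley--Zygmund inequality, $\Pr(|F_v|\ge\sqrt{\Lambda/10})\ge2c_0$ for an absolute constant $c_0>0$.

Each of these events is a union of two halfspaces in the features $(\sigma(w^\top x_i))_i\in\mathbb R^n$. The class thus has VC dimension $O(n)$. By the VC inequality \cite{ver}, with probability at least $1-\delta/8$ all its empirical frequencies are within $C\sqrt{(n+\ell)/m}\le c_0$ of their means. On this event, if $v_1\in V$, at least $c_0m$ neurons have $|F_{v_1}(w_r(0))|\ge\sqrt{\Lambda/10}$.

Condition on such a $W(0)$. The matrix $H$ does not involve the signs $a_r$, and
\[
\sqrt m\,v_1^\top z_0=\sum_ra_rF_{v_1}(w_r(0))-\sqrt m\,v_1^\top y .
\]
Erd\H{o}s's theorem \cite{erdos} says that a random signed sum with $N$ coefficients of modulus at least $h$ lies in a given open interval of length $2h$ with probability at most $N^{-1/2}$. Covering by such intervals gives
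\[
\Pr\big(|v_1^\top z_0|<c\delta\sqrt\Lambda\ \big|\ W(0)\big)\le C\big(c\delta+m^{-1/2}\big)\le\delta/8
\]
for $c$ small enough.
\end{proof}

The last lemma uses the entrywise counting argument of \cite{du}.

\begin{lem}[Drift of the Gram Matrix]\label{lem:drift}
Assume Lemma~\ref{lem:init}(c), $\norm{z_0}\ge c\delta\sqrt\Lambda$, $\beta_1\le\Lambda$ and $m\ge\ell^2/\delta^2$. Then for all $k\ge0$,
\[
\max\big\{\norm{E_k},\ \norm{J_{k+1}J_{k+1}^\top-H}\big\}\le C\Lambda\sqrt{n/m}\;Z_{k+1}.
\]
\end{lem}
\begin{proof}
Since $\norm K\le4\Lambda$, step $j$ moves each neuron by at most $2\sqrt{\Lambda/m}\,\tau_j$. Up to time $k+1$, each neuron therefore stays within $s=2\sqrt{\Lambda/m}\,Z_{k+1}$ of its starting point. As $Z_1\ge c\delta/\sqrt\Lambda$, we have $s\ge c\delta/\sqrt m\ge c\ell/m$. By Lemma~\ref{lem:init}(c), each input changes activation on at most $Cms$ neurons. The $(i,j)$ entry of either matrix is thus at most $Cs|K_{ij}|$ in absolute value. Finally, $\norm K_F^2\le\norm K\operatorname{tr}K\le4n\Lambda$.
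\end{proof}

\end{document}
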